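# Wavelet-Galerkin methods for ill-posed problems with a minimal number of equations

Claude

*Autonomous unpublished manuscript*

**Abstract —** We consider linear equations on the torus whose operator smooths by $a$ orders, in the sense of a two-sided Sobolev estimate, and whose data have a deterministic error $\varepsilon$. We determine the order of the smallest $L^p$-error that $N$ Galerkin equations allow on a Besov ball, uniformly in $N$ and $\varepsilon$. The Besov space must embed compactly into $L^p$ and $H^{-a}$, and for one relation between the parameters a logarithmic gap remains. Besides the Gelfand width and the error for complete data, the answer contains a power of $\varepsilon/\sqrt N$ which can dominate both. Outside three limiting cases, the optimal order is attained by a convex method whose test functions are compressed vaguelettes.

## 1. INTRODUCTION

Let

$$Af=g \tag{1.1}$$

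be a linear ill-posed equation with right-hand side in a Hilbert space $Y$, and let data $g^\varepsilon$ with $\|g-g^\varepsilon\|_Y\le\varepsilon$ be given. A Galerkin method with $N$ equations sees these data only through the numbers

$$\langle g^\varepsilon\mid y_i\rangle_Y,\qquad i=1,\dots,N. \tag{1.2}$$

We ask how accurate such a method can be, and which test functions $y_i$ attain this accuracy.

Suppose that $\|Af\|_Y\sim\|f\|_{H^{-a}}$ and $\|f\|_{H^\nu}\le\varrho$. Building on [22], Dicken and Maaß [8, Theorem 3.2] proved that the wavelet least-squares method with step width $h\sim(\varepsilon/\varrho)^{1/(\nu+a)}$ is order optimal in $L^2$. They work on the real line. On the $n$-dimensional torus, where equations can be counted, their statement reads

$$\text{error}\le C\varrho\,(\varepsilon/\varrho)^{\nu/(\nu+a)}\qquad\text{with}\qquad N\sim(\varrho/\varepsilon)^{n/(\nu+a)}. \tag{1.3}$$

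Within Hilbert scales, the necessary number of equations and the adaptive choice of $h$ are by now well understood [12, 18].

Solutions with jumps or other local singularities are better described by Besov spaces $B^\nu_{r,q}$ with $r<2$. Here two extreme situations have been studied. For complete data, optimal rates were obtained by variational methods [14, 20, 21]. For exact data, the best error is a Gelfand width, see [10, 11, 16, 25]. Compressed sensing provides upper bounds for ill-posed problems with finitely many noisy measurements [1, 13], and bounds which are sharp in both the sample size and the noise level are known for point values of $f$ with Gaussian noise [7]. We know of no sharp result for (1.2) on Besov balls with $r<2$.

We prove that, outside three limiting cases, the smallest $L^p$-error on the unit ball of $B^\nu_{r,q}$ has the order

$$N^{-\gamma}+\varepsilon^{\kappa}+\big(\varepsilon/\sqrt N\big)^{\beta}. \tag{1.4}$$

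This holds for $1\le p\le\infty$ and $0<r,q\le\infty$, provided that the ball is compact in $L^p$ and in $H^{-a}$. The exponents are given in (3.2) and (3.3). The first two terms belong to the two extreme situations, and the third is new. Two of the limiting cases are settled as well. In the last one a logarithmic gap remains in the term $N^{-\gamma}$.

For $p=r=2$ we recover (1.3). For $r<2$ we find that both the rate and the number of equations in (1.3) can be kept if and only if

$$\Big(\nu+a+\frac n2\Big)\Big(\frac1p-\frac12\Big)>\Big(a+\frac n2\Big)\Big(\frac1r-\frac12\Big). \tag{1.5}$$

The uniform wavelet spaces of [8] cannot achieve this for any $r<p$.

Section 2 collects the facts on wavelets, and Section 3 contains the lower bounds. Their trace argument is the one used against $\ell^2$ instance optimality in [6]; for random noise a related effect is known as noise folding [2]. In Section 4 we construct the optimal method. It combines the wavelet-vaguelette decomposition [8, 9], Maiorov's distribution of a budget over the scales [17], random matrices as in [11, 16], and norm minimization as in [5]. Section 5 treats test spaces chosen without knowledge of $\varepsilon$. Examples follow in Section 6.

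## 2. WAVELETS

We use a periodized, compactly supported orthonormal wavelet basis $\{\psi_\lambda\}$ of the real space $L^2(\mathbf T^n)$. Let $\Lambda_m$ be the set of indices on the scale $m\ge0$, the scaling function being counted on the scale $0$. Then $D_m:=\#\Lambda_m\sim2^{nm}$, and the support of $\psi_\lambda$, $\lambda\in\Lambda_m$, has measure at most $C2^{-nm}$.

Put $\tau_s=1/s-1/2$. Throughout the paper $a,\nu>0$, $1\le p\le\infty$, $0<r,q\le\infty$, and

$$\mu:=\nu-n\Big(\frac1r-\frac1p\Big)>0,\qquad \sigma:=\nu+a-n\tau_r>0. \tag{2.1}$$

These conditions express the compactness of the embeddings of $B^\nu_{r,q}$ into $L^p$ and $H^{-a}$. Note that $\sigma-\mu=a-n\tau_p$. We write

$$f=\sum_{m\ge0}f_m,\qquad f_m=2^{am}\sum_{\lambda\in\Lambda_m}x_\lambda\psi_\lambda,\qquad x_m=(x_\lambda)_{\lambda\in\Lambda_m},$$

and identify $f$ with the sequence $x$. The symbol $\|\cdot\|_s$ denotes the (quasi-)norm of $\ell^s$, and the $e_\lambda$ are the unit vectors. The following facts are classical, see [19, 23].

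**Theorem 2.1.** *If the wavelets are sufficiently regular, then*

$$\|f\|_{H^{-a}}\sim\|x\|_2,\qquad \|f\|_{B^\nu_{r,q}}\sim\|f\|_B:=\big\|\big(2^{\sigma m}\|x_m\|_r\big)_{m\ge0}\big\|_q .$$

*Moreover,*

$$2^{(a-n\tau_p)m}\|x_m\|_p\sim\|f_m\|_{L^p}\le C\|f\|_{L^p},\qquad 1\le p\le\infty, \tag{2.2}$$

$$\|f\|_{L^p}^p\le C\sum_m\|f_m\|_{L^p}^p,\qquad 1\le p\le2. \tag{2.3}$$

We assume this regularity from now on. Positive constants $c,C$, and those hidden in $\sim$, may depend on $n,a,\nu,p,q,r$, on the basis, and on the constants in (3.1) below. They never depend on $N$, $\varepsilon$, $\varrho$, $m$, $f$ or $g^\varepsilon$.

## 3. PROJECTION METHODS

Let $A:H^{-a}(\mathbf T^n)\to Y$ be linear, and assume that

$$c_1\|x\|_2\le\|Af\|_Y\le c_2\|x\|_2 \tag{3.1}$$

with $c_1,c_2>0$. The setting of [8] corresponds to $Y=H^{-t}$ and $a=\alpha+t$.

**Definition 3.1.** A *method with $N$ equations* evaluates at most $N$ scalar products (1.2) and returns an arbitrary function $\hat f$ of their values. Each $y_i\in Y$ may depend on the values already obtained. The *worst-case error* of the method is

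$$\sup\big\{\|f-\hat f\|_{L^p}\ \big|\ \|f\|_B\le\varrho,\ \|Af-g^\varepsilon\|_Y\le\varepsilon\big\}.$$

The infimum over all such methods is denoted by $E_N(\varepsilon,\varrho)$.

We always assume $N\ge1$ and $0<\varepsilon\le\varrho$, and we put $\bar\varepsilon=\varepsilon/\varrho$. By homogeneity, all proofs are given for $\varrho=1$. There we abbreviate $\eta=\varepsilon/\sqrt N$.

The exponents belonging to the data error are

$$\kappa=\min\Big\{\frac{\nu}{\nu+a},\frac\mu\sigma\Big\},\qquad \beta=\frac{\mu}{\sigma+n/2},\qquad \beta_0=\frac{\nu}{\nu+a+n/2}. \tag{3.2}$$

The exponent for exact data is $\gamma=\min\{\gamma_1,\gamma_2\}$, where

$$\gamma_1=\min\Big\{\frac\nu n,\ \frac\mu n+(\tau_r)_+\Big\},\qquad 
\gamma_2=\begin{cases}\dfrac{r\mu}{2n(r-1)},&1<r<2,\\[2mm] \infty,&\text{otherwise.}\end{cases} \tag{3.3}$$

We shall use the identity

$$\mu(\nu+b)-\nu(\nu+b-n\tau_r)=n\big[(\nu+b)\tau_p-b\tau_r\big]. \tag{3.4}$$

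For $b=a$ it compares the two entries of $\kappa$. For $b=a+n/2$ it shows that (1.5) is equivalent to $\beta>\beta_0$.

**Definition 3.2.** The parameters are called *generic* if none of the following holds:

- (L1) $r\ne2$ and $\nu/(\nu+a)=\mu/\sigma$;
- (L2) $r<2$ and $\beta=\beta_0$;
- (L3) $\gamma_1=\gamma_2$.

For $p=2$ the only parameters which are not generic are those with $1<r<2$ and $\nu=n/2$.

**Lemma 3.1.** *Let $\varrho=1$. For every method with $N$ equations there is an orthogonal projector $P$ in $\ell^2$, of rank at most $N$, with the following property. If $\|f\|_B\le1$ and $\|Px\|_2\le K\varepsilon$, then the worst-case error is at least $\min\{1,(c_2K)^{-1}\}\,\|f\|_{L^p}$. If the test functions are fixed in advance, $P$ depends only on them and on $A$.*

**Proof.** Let $y_1,\dots,y_N$ be the test functions which are used when all values vanish. Let $P$ be the orthogonal projector with kernel

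$$\{x\mid\langle Ax\mid y_i\rangle_Y=0\text{ for all }i\}.$$

After multiplying $f$ by the stated factor we have $\|APx\|_Y\le\varepsilon$. Hence $\pm A(x-Px)$ are admissible data for $\pm f$. Both give the same output $\hat f$, and one of the norms $\|\pm f-\hat f\|_{L^p}$ is at least $\|f\|_{L^p}$. $\square$

Since the trace of $P$ equals its rank, we have

$$\sum_{m\ge0}t_m\le N,\qquad t_m:=\sum_{\lambda\in\Lambda_m}\|Pe_\lambda\|_2^2. \tag{3.5}$$

**Theorem 3.1.** *Assume (2.1) and (3.1). Then, for generic and limiting parameters alike,*

$$E_N(\varepsilon,\varrho)\ge c\varrho\Big[N^{-\gamma}+\bar\varepsilon^{\,\kappa}+\big(\bar\varepsilon/\sqrt N\big)^\beta\Big].$$

**Proof.** We apply Lemma 3.1 to $x=2^{-\sigma m}u/\|u\|_r$, where $u\neq0$ is supported in $\Lambda_m$. Then

$$\|f\|_B=1,\qquad \|f\|_{L^p}\sim2^{-\mu m}\|u\|_p/\|u\|_r.$$

First we use only $\|Px\|_2\le\|x\|_2$. The choice $u=e_\lambda$ with $2^{-\sigma m}\sim\varepsilon$ gives the lower bound $c\varepsilon^{\mu/\sigma}$. A constant vector $u$ with $2^{-(\nu+a)m}\sim\varepsilon$ gives $c\varepsilon^{\nu/(\nu+a)}$.

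Next choose $m$ with $2^{-(\sigma+n/2)m}\sim\eta$. By (3.5) some $\lambda\in\Lambda_m$ satisfies $\|Pe_\lambda\|_2^2\le N/D_m$. For $u=e_\lambda$ we get $\|Px\|_2\le C\varepsilon$ and $\|f\|_{L^p}\sim\eta^\beta$.

It remains to obtain $N^{-\gamma}$, for which we repeat the classical arguments for widths. Let $D_m\ge2N$. The space $V=\ker P\cap\mathbf R^{\Lambda_m}$ has codimension at most $N$ in $\mathbf R^{\Lambda_m}$. An extreme point $u$ of $V\cap[-1,1]^{\Lambda_m}$ has at least $\dim V\ge D_m/2$ entries of modulus one. With $D_m\sim N$ this gives $cN^{-\nu/n}$.

Finally, let $Q$ be the orthogonal projector in $\mathbf R^{\Lambda_m}$ with kernel $V$, and choose $\lambda$ with $\|Qe_\lambda\|_2^2\le N/D_m$. The vector $u=e_\lambda-Qe_\lambda\in V$ satisfies

$$\|u\|_p\ge u_\lambda\ge\tfrac12,\qquad \|u\|_r\le C\big(1+D_m^{(\tau_r)_+}\sqrt{N/D_m}\big).$$

With $D_m\sim N$ we obtain $cN^{-\mu/n-(\tau_r)_+}$. If $1<r<2$, the choice $D_m\sim N^{r/(2r-2)}$ makes $\|u\|_r$ bounded and gives $cN^{-\gamma_2}$. $\square$

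**Remark 3.1.** Let $X_h$ be the span of all wavelets up to some scale, as in [8], and let $N=\dim X_h$. Apply (2.2) on the next scale to a unit vector and to a constant vector. This shows that every method with values in $X_h$ has a worst-case error of at least $c\varrho N^{-\min\{\mu,\nu\}/n}$. For $r<p$ we have $\mu<\nu$, so that (1.3) fails for these spaces.

## 4. COMPRESSED WAVELET-VAGUELETTE DECOMPOSITION

To reach the lower bound we need equations on scales which have far more than $N$ coefficients. The first lemma provides them. It is a variant of the estimates in [11, 16] which also controls vectors outside the kernel; compare the robust width property of [4].

**Lemma 4.1.** *For $1\le K\le D$ there is a $K\times D$ matrix $\Phi$ of spectral norm at most one such that, for all $u\in\mathbf R^D$ and all $s>1$,*

$$\|u\|_2\le C\sqrt{D/K}\,\|\Phi u\|_2+C_sK^{-1/2}D^{1-1/s}\|u\|_s. \tag{4.1}$$

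*Here $C$ is absolute and $C_s$ depends only on $s$.*

**Proof.** Let $G\in\mathbf R^{K\times D}$ and $Z\in\mathbf R^D$ have independent standard normal entries. The matrix deviation inequality [24, Theorem 9.1.1] states that, for every bounded set $U\subset\mathbf R^D$,

$$\mathbf E\sup_{u\in U}\big|\|Gu\|_2-\sqrt K\|u\|_2\big|\le C\,\mathbf E\sup_{u\in U}|\langle Z\mid u\rangle|.$$

For the Euclidean unit ball it gives $\mathbf E\|G\|\le C\sqrt D$.

We also apply it to the unit ball of the sorted norm

$$|u|_*=\sum_iu_i^*\sqrt{\log(eD/i)},$$

where $u^*$ is the decreasing rearrangement of $|u|$ (cf. [3]). The variable $S=D^{-1}\sum_j\exp(Z_j^2/4)\ge1$ has mean $\sqrt2$. From $i\exp((Z_i^*)^2/4)\le DS$ we get $(Z_i^*)^2\le4S\log(eD/i)$. Thus $|\langle Z\mid u\rangle|\le2\sqrt S\,|u|_*$.

By Markov's inequality, some realization satisfies both

$$\|G\|\le C\sqrt D\qquad\text{and}\qquad\sqrt K\|u\|_2\le\|Gu\|_2+C|u|_*\quad\text{for all }u.$$

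Put $\Phi=G/(C\sqrt D)$. Hölder's inequality gives $|u|_*\le C_sD^{1-1/s}\|u\|_s$, and (4.1) follows. $\square$

We set $\zeta=1-1/r$ if $r>1$. If $r\le1$, we fix some $\zeta\in(0,\mu/n)$.

**Lemma 4.2.** *Let $u,\hat u\in\mathbf R^D$ and $\|u\|_r\le R$. Assume that $\|\hat u\|_r\le R$, or that $r<1$ and $\|\hat u\|_1\le\|u\|_1$. Then $z=\hat u-u$ satisfies*

$$\|z\|_s\le CD^{(\tau_s-(1-\theta)\tau_r)_+}\|z\|_2^\theta R^{1-\theta},\qquad 1\le s\le\infty,\quad0\le\theta\le1, \tag{4.2}$$

*and, with $\Phi$ from Lemma 4.1,*

$$\|z\|_2\le C\max\Big\{\sqrt{D/K}\,\|\Phi z\|_2,\ RK^{-\tau_r}(D/K)^\zeta\Big\}. \tag{4.3}$$

**Proof.** We may assume $z\ne0$. If $\|\hat u\|_r\le R$, then (4.2) is Hölder's inequality.

In the other case put $k=(R/\|z\|_2)^{1/\tau_r}$. Since $\|z\|_2\le2\|u\|_1\le2R$, we have $k\ge c$. Let $I$ index the $\min\{\lfloor k\rfloor,D\}$ largest entries of $u$. The remaining entries have modulus at most $Rk^{-1/r}$, so their $\ell^1$-norm is at most $Rk^{1-1/r}=\sqrt k\|z\|_2$. The inequality $\|\hat u\|_1\le\|u\|_1$ now gives

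$$\|z\|_1\le2\|z|_I\|_1+2\|u|_{I^c}\|_1\le4\sqrt k\,\|z\|_2 .$$

We also have $\|z\|_1\le\sqrt D\|z\|_2$. Interpolation between $\ell^1$ and $\ell^2$, together with $k\ge c$, yields

$$\|z\|_s\le4\min\{k,D\}^{(\tau_s)_+}\|z\|_2\le Ck^{(1-\theta)\tau_r}D^{(\tau_s-(1-\theta)\tau_r)_+}\|z\|_2 .$$

This is (4.2).

For $r>1$, estimate (4.3) follows from (4.1) with $s=r$. For $r\le1$ choose $s\in(1,2)$ with $(1-1/s)\tau_r/\tau_s=\zeta$. If the first term in (4.1), applied to $z$, is the larger one, we are done. Otherwise (4.2) with $1-\theta=\tau_s/\tau_r$ gives

$$\|z\|_2\le CK^{-\tau_s}(D/K)^{1-1/s}\|z\|_2^{1-\tau_s/\tau_r}R^{\tau_s/\tau_r}.$$

Solving for $\|z\|_2$ proves (4.3). $\square$

We now define the method. Regard $A$ as an operator on $\ell^2$. By (3.1), $A^+=(A^*A)^{-1}A^*$ has norm at most $1/c_1$. Up to normalization, the functions $v_\lambda=(A^+)^*e_\lambda$ are the vaguelettes of $A$. They satisfy

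$$\langle g^\varepsilon\mid v_\lambda\rangle_Y=x_\lambda+\xi_\lambda,\qquad\|\xi\|_2\le\delta:=\varepsilon/c_1 .$$

The equations are concentrated around three scales. Put $M=n^{-1}\log_2N$ and $L=1+M$. Let $M'=rM/(2r-2)$ if $1<r<2$, and $M'=M$ otherwise. Define $M''$ by

$$2^{(\sigma+n/2)M''}=\sqrt N/\bar\varepsilon. \tag{4.4}$$

With $\pi(t)=(1+|t|)^{-2}$ we set

$$w_m=\frac1{14}\Big[\pi(m-M)+\pi(m-M')+\pi(m-M'')+\frac{L}{(L+m)^2}\Big],\qquad N_m=\min\{D_m,\lfloor Nw_m\rfloor\}.$$

Then $\sum w_m\le1$, and hence $\sum N_m\le N$.

A scale is called *full* if $N_m=D_m$. In this case $\Phi_m$ is the identity. If $1\le N_m<D_m$, then $\Phi_m$ is the $N_m\times D_m$ matrix of Lemma 4.1. The test functions are

$$y_{m,i}=\sum_{\lambda\in\Lambda_m}(\Phi_m)_{i\lambda}\,v_\lambda,\qquad 1\le i\le N_m .$$

They produce the vectors $g_m=(\langle g^\varepsilon\mid y_{m,i}\rangle_Y)_i=\Phi_m(x_m+\xi_m)$. On each scale we solve the Galerkin equations up to the noise level:

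$$\hat x_m\in\operatorname{argmin}\big\{\|u\|_{\max\{r,1\}}\ \big|\ \|\Phi_mu-g_m\|_2\le\delta\big\}. \tag{4.5}$$

This is a convex problem. If $N_m=0$, we put $\hat x_m=0$. The reconstruction $\hat f$ has the coefficients $\hat x$.

The following theorem is our main result.

**Theorem 4.1.** *Assume (2.1) and (3.1), and let the parameters be generic. Then, for all $N\ge1$ and $0<\varepsilon\le\varrho$,*

$$E_N(\varepsilon,\varrho)\sim\varrho\Big[N^{-\gamma}+\bar\varepsilon^{\,\kappa}+\big(\bar\varepsilon/\sqrt N\big)^\beta\Big], \tag{4.6}$$

*and the method (4.5) attains this order.*

**Proof.** By Theorem 3.1 only the upper bound is needed. Let $z_m=\hat x_m-x_m$ and $\Delta_m=\|\hat f_m-f_m\|_{L^p}$. We estimate $\sum_m\Delta_m$.

The vector $x_m$ is feasible in (4.5). Hence $\|\Phi_mz_m\|_2\le2\delta$, and Lemma 4.2 applies with $R=2^{-\sigma m}$. From (2.2) and (4.2) we obtain, for $0\le\theta\le1$,

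$$\Delta_m\le C\,2^{m\ell(\theta)}\|z_m\|_2^\theta,\qquad \ell(\theta)=\max\{\theta\sigma-\mu,\ \theta(\nu+a)-\nu\}. \tag{4.7}$$

The following observation is used several times. Let $S,b>0$ and $W\ge1$. Suppose that $\Delta_m\le C2^{mS(\theta-\theta_0)}(bW)^\theta$ for all $\theta$ in a fixed neighbourhood of some $\theta_0\in(0,1)$. Taking $\theta$ slightly above or slightly below $\theta_0$ gives

$$\Delta_m\le C\,b^{\theta_0}\,2^{-c|m-m_*|}\,W,\qquad\text{where }2^{Sm_*}b=1. \tag{4.8}$$

*Step 1: full scales.* Here $\|z_m\|_2\le2\delta$. The function $\ell$ vanishes at $\kappa\in(0,1)$. It is affine near $\kappa$, because (L1) is excluded and because its two entries are parallel if $r=2$. By (4.8) with $b=\varepsilon$ and $W=1$, the full scales contribute at most $C\varepsilon^\kappa$.

*Step 2: reduction of the other scales.* Since $Nw_m\ge2^{nM}\pi(m-M)/14$, a scale which is not full satisfies $m\ge M-C$. With $\theta=0$ in (4.7) we have

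$$\Delta_m\le C2^{-m\min\{\mu,\nu\}}.$$

If $r\ge\min\{p,2\}$, then $\min\{\mu,\nu\}=n\gamma$. These scales then contribute at most $CN^{-\gamma}$, and the proof is complete.

From now on let $r<\min\{p,2\}$. The same estimate shows that the scales $m>C_1L$ contribute at most $CN^{-\gamma}$, where $C_1=n\gamma/\mu$. By (4.3), each remaining scale satisfies one of the inequalities

$$\|z_m\|_2\le C\,2^{nm/2}(Nw_m)^{-1/2}\|\Phi_mz_m\|_2, \tag{4.9}$$

$$\|z_m\|_2\le C\,2^{(n\zeta-\sigma)m}(Nw_m)^{-\tau_r-\zeta}. \tag{4.10}$$

Indeed, $N_m\ge Nw_m/2$ if $N_m\ge1$. If $N_m=0$, then (4.10) follows from $\|z_m\|_2\le C2^{-\sigma m}$ and $Nw_m<1$.

*Step 3: scales with (4.10).* Put $\theta_1=\min\{1,(1/r-1/p)/\tau_r\}$, so that $\gamma_1=\mu/n+\theta_1\tau_r$. For $\theta\le\theta_1$ we have $\ell(\theta)=\theta\sigma-\mu$, and therefore

$$\Delta_m\le C\,2^{m(n\zeta\theta-\mu)}(Nw_m)^{-(\tau_r+\zeta)\theta}. \tag{4.11}$$

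Suppose that $n\zeta\theta_1<\mu$, which is always true for $r\le1$. Then $\theta=\theta_1$ gives

$$\Delta_m\le CN^{-\gamma_1}2^{-c(m-M)}(1+|m-M|)^C .$$

The sum over $m\ge M-C$ is at most $CN^{-\gamma_1}$.

For $1<r<2$ we have $\tau_r+\zeta=1/2$ and

$$\gamma_2-\gamma_1=\tau_r\Big(\frac{\mu}{n\zeta}-\theta_1\Big).$$

Thus $n\zeta\theta_1=\mu$ is the excluded case (L3). If $n\zeta\theta_1>\mu$, we apply (4.8) with

$$\theta_0=\mu/(n\zeta),\qquad S=n\zeta,\qquad b=N^{-1/2},\qquad W=w_m^{-1/2}.$$

Then $m_*=M'$ and $W\le C(1+|m-M'|)$, so the sum is at most $Cb^{\theta_0}=CN^{-\gamma_2}$.

*Step 4: scales with (4.9).* Here (4.7) gives $\Delta_m\le C2^{mF(\theta)}(\eta w_m^{-1/2})^\theta$ with

$$F(\theta)=\max\big\{(\sigma+n/2)(\theta-\beta),\ (\nu+a+n/2)(\theta-\beta_0)\big\}.$$

We use (4.8) with $b=\eta$ and $W=w_m^{-1/2}$. If $\beta<\beta_0$, then $\theta_0=\beta$, $m_*=M''$ and $W\le C(1+|m-M''|)$. The sum is at most $C\eta^\beta$.

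If $\beta>\beta_0$, then $\theta_0=\beta_0$ and $m_*=m_0$, where $2^{(\nu+a+n/2)m_0}\eta=1$. Using $W\le C(1+|m-M|)$, we bound the sum by $C\eta^{\beta_0}(1+|m_0-M|)$. The definitions of $m_0$ and $M$ give

$$N^{-\nu/n}=\eta^{\beta_0}2^{\nu(m_0-M)},\qquad \varepsilon^{\nu/(\nu+a)}=\eta^{\beta_0}2^{\frac{n\nu}{2(\nu+a)}(M-m_0)}. \tag{4.12}$$

Hence the sum is at most $C(N^{-\nu/n}+\varepsilon^{\nu/(\nu+a)})\le C(N^{-\gamma}+\varepsilon^\kappa)$. $\square$

In the cases (L1) and (L2) we keep the test functions but couple the scales in the reconstruction. Let

$$\omega(t)=\sup\{\|f\|_{L^p}\mid\|f\|_B\le1,\ \|x\|_2\le t\}$$

be the usual modulus of continuity, which describes the best error for complete data.

**Theorem 4.2.** *Assume (2.1) and (3.1).*

*(a) If (L1) holds and (L3) does not, then (4.6) holds with $\omega(\bar\varepsilon)$ in place of $\bar\varepsilon^{\,\kappa}$.*

*(b) If (L2) holds, then (4.6) holds with its third term multiplied by*

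$$(\log 2N)^{\beta/2+(1-\beta)(1/r-1/q)_+}.$$

**Proof.** We first record that

$$r<2,\quad\beta\ge\beta_0\qquad\Longrightarrow\qquad \frac{\nu}{\nu+a}<\frac\mu\sigma,\quad\gamma_1=\frac\nu n<\gamma_2. \tag{4.13}$$

Indeed, (3.4) gives $\tau_p\ge(1-\beta_0)\tau_r>a\tau_r/(\nu+a)>0$. This proves the first inequality and $\gamma_1=\nu/n$. For $1<r<2$ we also have

$$\mu\ge\nu\,\frac{\nu+a+n\zeta}{\nu+a+n/2}>2\zeta\nu,$$

that is, $\gamma_2>\nu/n$. In particular, (L2) excludes (L1) and (L3).

For the upper bounds choose any $\hat f$ with

$$\|\hat f\|_B\le1,\qquad\sum_m\|\Phi_m\hat x_m-g_m\|_2^2\le\delta^2.$$

The function $f$ itself meets these conditions. We have $\|\hat f-f\|_B\le C$ and $\sum_m\|\Phi_mz_m\|_2^2\le4\delta^2$, and Lemma 4.2 applies on every scale.

In case (a) only Step 1 of the preceding proof changes. The part of $z$ on the full scales has $\ell^2$-norm at most $2\delta$, so it contributes at most $C\omega(\varepsilon)$. Conversely, Lemma 3.1 gives $E_N\ge c\,\omega(\varepsilon)$. The first two test vectors in the proof of Theorem 3.1 show that $\omega(\varepsilon)\ge c\varepsilon^\kappa$. Together with Theorem 3.1 this proves (a).

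In case (b) only Step 4 changes. Now $1/p=\beta/2+(1-\beta)/r$ and $p<2$. By (2.2) and Hölder's inequality,

$$\Delta_m\le C\big(2^{-nm/2}\|z_m\|_2\big)^\beta\big(2^{\sigma m}\|z_m\|_r\big)^{1-\beta}. \tag{4.14}$$

On the scales of Step 4 we have $m\le C_1L$, and hence $w_m\ge c/L$. Summing over these scales and using (4.9), we get

$$\sum2^{-nm}\|z_m\|_2^2\le C\eta^2L,\qquad\Big(\sum\big(2^{\sigma m}\|z_m\|_r\big)^r\Big)^{1/r}\le CL^{(1/r-1/q)_+}.$$

The upper bound follows from (2.3), (4.14) and Hölder's inequality in $m$.

We turn to the lower bound in (b). If $N$ is bounded, it follows from Theorem 3.1. By (4.12) the same is true if $|m_0-M|\ge M/2$. So let $N$ be large and $m_0\sim L$. Since $\tau_r>0$, we then have $M''-m_0\sim L$.

Consider the scales in the middle third of $[m_0,M'']$ which are multiples of a large fixed integer $j_0$. There are at least $cL$ of them. By (3.5), at least half of them satisfy $t_m\le CN/L$. Select $J$ of the latter, with $J=1$ if $q\le r$ and $J\sim L$ otherwise. On each selected scale put

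$$K_m=\Big\lfloor\big(J^{1/2-1/q}L^{-1/2}\eta^{-1}2^{-(\sigma+n/2)m}\big)^{1/\tau_r}\Big\rfloor .$$

Because $m-m_0\ge cL$ and $M''-m\ge cL$, we have $1\le K_m\le D_m$ for large $N$.

Let $x_m$ have $K_m$ nonzero entries of equal modulus, with $\|x_m\|_r=J^{-1/q}2^{-\sigma m}$. On all other scales let $x_m=0$. Then $\|f\|_B=1$, and $\|x_m\|_2\sim\eta\,2^{nm/2}\sqrt{L/J}$ on the selected scales. For uniformly random positions and independent random signs,

$$\mathbf E\|Px\|_2^2=\sum_mt_m\|x_m\|_2^2/D_m\le C\varepsilon^2.$$

Fix a realization with $\|Px\|_2\le C\varepsilon$. For vectors of this kind Hölder's inequality is an equality. As in (4.14) we therefore have

$$\|f_m\|_{L^p}\sim H:=\big(\eta\sqrt{L/J}\big)^\beta J^{-(1-\beta)/q}.$$

Put $s_m=K_m2^{-nm}$. The support of $f_m$ has measure at most $Cs_m$, and $\|f_m\|_{L^\infty}\le CHs_m^{-1/p}$. Consequently $|f_m|\ge cHs_m^{-1/p}$ on a set of measure at least $cs_m$. Moreover, $s_{m'}/s_m\le C2^{-c(m'-m)}$ for $m'>m$. None of these constants depends on $j_0$.

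If $j_0$ is large, all finer terms vanish on at least half of this set, and the coarser terms add up to at most $|f_m|/2$ there. The resulting subsets are disjoint for different $m$. Hence

$$\|f\|_{L^p}\ge cJ^{1/p}H=c\,\eta^\beta L^{\beta/2}J^{(1-\beta)(1/r-1/q)},$$

and Lemma 3.1 completes the proof. $\square$

**Remark 4.1.** In the case (L3), estimate (4.11) with $\theta=\theta_1$ and $w_m\ge c/L$ gives $\Delta_m\le CN^{-\gamma}L^{1/2}$ on at most $CL$ scales. The upper bounds therefore remain true with $N^{-\gamma}L^{3/2}$ in place of $N^{-\gamma}$. We do not determine the exact logarithmic factor in this noise-free term.

**Corollary 4.1.** *Assume (2.1) and (3.1).*

*(a) For generic parameters put*

$$\chi=\max\{\kappa/\gamma,\ 2\kappa/\beta-2\}.$$

*If $N\ge\bar\varepsilon^{\,-\chi}$, then $E_N$ has the optimal order $\varrho\bar\varepsilon^{\,\kappa}$. Conversely, $E_N\le K\varrho\bar\varepsilon^{\,\kappa}$ implies $N\ge c(K)\,\bar\varepsilon^{\,-\chi}$.*

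*(b) Let $r<2$. Then (1.3) can be achieved on the balls of $B^\nu_{r,q}$, with the error measured in $L^p$, if and only if (1.5) holds.*

**Proof.** Part (a) follows by comparing the terms of (4.6).

For (b) let $N\sim\varepsilon^{-n/(\nu+a)}$, so that $N^{-\nu/n}\sim\eta^{\beta_0}\sim\varepsilon^{\nu/(\nu+a)}$. If $\beta>\beta_0$, then (4.13) and Theorem 4.1 give (1.3). If $\beta<\beta_0$, then (1.3) fails by Theorem 3.1. If $\beta=\beta_0$, it fails by Theorem 4.2(b). $\square$

Condition (1.5) also separates the dense from the sparse regime of deconvolution in white noise [15]. Here it arises for deterministic noise, through the limit on the number of equations.

## 5. TEST SPACES INDEPENDENT OF THE NOISE LEVEL

The quantities $\nu$ and $\varrho$ enter the method only through $M''$, and the test functions depend on $\varepsilon$ only through $M''$. In this section we replace (4.4) by $M''=M$. For a given operator and basis, the test space then depends only on $N$ and $\max\{r,1\}$. The reconstruction needs $\delta$ in addition.

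**Theorem 5.1.** *Assume (2.1) and (3.1), and let the parameters be generic.*

*(a) With $M''=M$, the worst-case error of (4.5) is at most*

$$C\varrho\Big[N^{-\gamma}+\bar\varepsilon^{\,\kappa}+\Big(\bar\varepsilon\sqrt{(\log2N)/N}\Big)^\beta\Big].$$

*The last term can be omitted if $r\ge\min\{p,2\}$ or $\beta>\beta_0$.*

*(b) Let $1/\beta>1/\kappa+1/(2\gamma)$, and let $N$ be sufficiently large. For any $N$ fixed test functions there is an $\varepsilon\in(0,\varrho]$ at which every reconstruction from them has a worst-case error of at least*

$$c\,(\log N)^{\beta/2}E_N(\varepsilon,\varrho).$$

The condition in (b) says that the second entry of $\chi$ is the larger one. In this range the logarithm in (a) is exactly the price for choosing the test space before the noise level is known.

**Proof.** (a) Relation (4.4) was used in the proof of Theorem 4.1 only in Step 4, for $r<\min\{p,2\}$ and $\beta<\beta_0$. This was also the only source of the third term. There we now use $w_m\ge c/L$ and apply (4.8) with $b=\eta\sqrt L$ and $W=1$.

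(b) By assumption,

$$\beta(s+1/2)<\min\{\gamma,\kappa s\} \tag{5.1}$$

holds at $s=\gamma/\kappa$. It therefore holds on a compact interval $I\subset(0,\infty)$ of positive length.

At least $cL$ scales satisfy $2^{(\sigma+n/2)m}=N^{s+1/2}$ for some $s\in I$. By (3.5), one of them contains an index with $\|Pe_\lambda\|_2^2\le CN/(LD_m)$. Put $\varepsilon=N^{-s}L^{-1/2}$ and $x=2^{-\sigma m}e_\lambda$. Then $\|Px\|_2\le C\varepsilon$, and Lemma 3.1 gives an error of at least

$$c\,2^{-\mu m}=c\,N^{-\beta(s+1/2)}=c\,L^{\beta/2}\eta^\beta.$$

On the other hand, (4.6) and (5.1) give $E_N\le C\eta^\beta$. $\square$

The third term in (4.6) is caused by data errors which are adapted to the test space. It disappears if the test space is drawn at random, independently of the data. This parallels the instance optimality in probability of [6].

**Theorem 5.2.** *Assume (2.1) and (3.1), let the parameters be generic, and let $M''=M$ and $T>1$. Replace $\Phi_m$ by $\Phi_m\Pi_m$, where $\Pi_m$ is a uniformly distributed signed permutation matrix. In (4.5) replace $\delta$ by $T\delta\sqrt{N_m/D_m}$, and put $\hat x_m=0$ if no feasible vector exists. Then, for every fixed $f$ and $g^\varepsilon$ with $\|f\|_B\le\varrho$ and $\|Af-g^\varepsilon\|_Y\le\varepsilon$,*

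$$\|f-\hat f\|_{L^p}\le C\varrho\big[N^{-\gamma}+(T\bar\varepsilon)^\kappa\big]$$

*with probability at least $1-T^{-2}$.*

**Proof.** Inequality (4.1) is invariant under signed permutations. The squared Frobenius norm of $\Phi_m$ is at most $N_m$, so

$$\mathbf E\sum_{N_m\ge1}\frac{D_m}{N_m}\|\Phi_m\Pi_m\xi_m\|_2^2\le\|\xi\|_2^2\le\delta^2 .$$

By Markov's inequality, all $x_m$ are feasible with probability at least $1-T^{-2}$. On this event $\|z_m\|_2\le CT\varepsilon$ holds on the full scales and on the scales with (4.9). Step 1 of the proof of Theorem 4.1, with $b=T\varepsilon$, covers both kinds. Steps 2 and 3 are unchanged. $\square$

## 6. EXAMPLES

For generic parameters the orders do not depend on $q$. Since $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$, they apply to functions of bounded variation with $\nu=r=1$. We take $\varrho=1$.

First let $n=1$, $a=2$ and $p=2$. This is the computation of a second derivative, the model problem in [8, Section 6]. Theorem 4.1 gives

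$$E_N\sim N^{-1}+\varepsilon^{1/5}+\varepsilon^{1/6}N^{-1/12}.$$

For $N\sim\varepsilon^{-1/5}$ the third term dominates, and the best error has the order $\varepsilon^{11/60}$. By Remark 3.1, the least-squares method with as many equations has an error of at least $c\,\varepsilon^{1/10}$. The rate $\varepsilon^{1/5}$ requires $N\sim\varepsilon^{-2/5}$ deterministic equations, whereas $N\sim\varepsilon^{-1/5}$ random ones suffice in the sense of Theorem 5.2.

Next let $n=2$ and $a=1/2$, which is the smoothing order of the Radon transform. Then $\mu=2/p-1$, $\sigma=\gamma=1/2$ and $\beta=2\mu/3$. The last three columns of the table give the power of $1/\varepsilon$ in the number of equations for the optimal rate $\varepsilon^\kappa$.

| Error norm | $\kappa$ | Uniform spaces $X_h$ (necessary) | Best deterministic method (exact) | Random test space (sufficient) |
|---|---|---|---|---|
| $1\le p<5/4$ | $2/3$ | $4p/(6-3p)$ | $4/3$ | $4/3$ |
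| $5/4<p<3/2$ | $2/3$ | $4p/(6-3p)$ | $4(p-1)/(2-p)$ | $4/3$ |
| $3/2<p<2$ | $4/p-2$ | $4$ | $4$ | $8/p-4$ |

The values $p=5/4$ and $p=3/2$ are the cases (L2) and (L1). All these counts refer to scalar products with the data. They do not include the work for computing the vaguelettes or for solving (4.5).
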